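# Symmetry Breaking Without Augmentation in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents that share a graph neural network can take any prescribed multiset of actions if noise or unique IDs are added to their observations. They can also manage with neither, by sampling actions and remembering them. We determine how many time steps this costs. For $n$ fully connected agents who must split evenly between two actions, the optimal expected number of failed steps is $\lceil\log_4\log_2 n\rceil+o(1)$, except near the jumps of this function. This is half of what any policy without recurrence needs. With $k$ actions the base becomes $2k$. We find a sharp threshold for all balanced targets, and determine the optimum to within one step for all other targets. Up to an additive constant, we also determine the trade-off between time and memory, and show that the worst case over all communication graphs is $\log_k n$.

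## 1 Introduction

Cooperative tasks in multi-agent reinforcement learning (MARL) often require identical agents to behave differently. Morris, Barrett and Pretorius [11] study this through *graph decision networks* (GDNs), in which a shared graph neural network (GNN) computes every agent's policy. Symmetric agents in a GDN receive equal outputs. Morris et al. prove that random node initialization (RNI) [1, 14] and unique IDs [6] each remove this obstacle: with either one, a GDN can target any multiset of labels on each orbit of the communication graph.

Their Drone Scatter experiment shows a third mechanism. The unaugmented baselines also learn to separate, which they attribute to stochastic policies, recurrent networks and observation of the last action. They do not analyze this mechanism further. It differs from RNI in an important way: noise can be communicated before anyone acts, whereas a sampled action has already been played. We therefore ask: *how many time steps must an unaugmented GDN lose before it hits a target multiset?*

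The closest earlier results concern load balancing and minority games. Even-Dar and Mansour [8] balance $n$ anonymous users over $k$ links in $O(\log\log n+\log k)$ rounds by moving the surplus at random. Berenbrink et al. [3] prove upper and lower bounds for a particular protocol that uses less information. Dhar et al. [7] observe for two actions that each round takes the square root of the imbalance, which leads to about $\log_2\log n$ rounds. We know of no faster rule, and of no lower bound that covers policies with memory.

In this paper, we show that repeated square roots are not optimal, and we find the optimum. After $t$ steps the agents form up to $k^t$ groups with different histories. A recurrent GDN can shape the sizes of these groups and then use them like coins to pay off the remaining error exactly. This gives a threshold at $(2k)^t=\log_2 n$ for an even split into two groups. We prove that no GDN does better, whatever its depth, width or memory. We then determine how much memory the speed-up needs, and prove an unaugmented counterpart of the orbit-targeting theorem of [11].

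## 2 Background

**Graph Decision Networks.** The agents are the nodes of an undirected attributed graph $G$. A GNN layer updates each node from its own value, the multiset of its neighbors' values, and a *readout* of the multiset of all values. We allow arbitrary functions of these inputs. As in [11], we study what a GDN can express rather than how it is trained.

**Targets.** The action set is $[k]=\{1,\dots,k\}$, where $k\ge2$ is fixed. Orbits are taken under the attribute-preserving automorphisms of $G$. A *target* assigns to each orbit a multiset of actions of the same size. A joint action *hits* the target if it produces these multisets.

## 3 The Cost of Symmetry Breaking by Acting

### 3.1 Recurrent Graph Decision Networks

In a *recurrent GDN*, all agents start in the same hidden state. At each step, the GNN receives each agent's attribute, hidden state and last action. It returns a new hidden state and an action distribution for each agent. Actions are sampled independently, and there is no other randomness. The graph and its attributes are fixed, so the environment does not help to break symmetry.

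The *delay* $\tau$ is the number of steps before the first hit. Thus $\tau\le t$ means that the target is hit by step $t+1$. Agents can repeat a hit forever, so the delay is also the total reward lost when each hit earns $1$. With RNI or unique IDs, the delay can be made zero with arbitrarily high probability [11].

Until Section 3.4, the graph is complete and all attributes are equal. After renaming actions, a target $A$ asks for $n_a$ agents to play action $a$, where
$$n_1\ge n_2\ge\dots\ge n_r\ge1,\qquad 2\le r\le k.$$
Let $T(A)$ be the infimum of $\mathbb E\tau$ over all recurrent GDNs, and put
$$m=n_2,\qquad \Lambda=\log_r(n_2n_3\cdots n_r).$$
Limits are taken along sequences of targets with $m\to\infty$. Such a sequence is *balanced* if $\log n_r/\log m\to1$. This holds whenever $r=2$, and whenever each used action gets a fixed positive share of the agents.

Constants may depend on $k$ and on any accuracy parameter, but not on $n$, $A$, $t$ or the amount of memory. All proofs are in Appendix B.

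### 3.2 The Optimal Delay

We begin with a limit on all recurrent GDNs.

**Theorem 1.** *For every target, every recurrent GDN and every $t\ge1$,*
$$\Pr(\tau\le t)^2\le (C\log 2m)^{C}\min\left\{r^{\,k^t-\Lambda/2^t},\ 2^{\,k^t-(\log_2m)/2^t}\right\}.$$

The proof gives each action history a uniformly random label. Looking back one step along the most likely actions turns a random labeling of histories into a random labeling of shorter histories. This lets us handle all adaptive choices with a single union bound at the end. The resulting threshold is attained.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and a balanced sequence of targets. The supremum of $\Pr(\tau\le t)$ over recurrent GDNs tends to $0$ if $(2k)^t\le(1-\epsilon)\Lambda$, and to $1$ if $(2k)^t\ge(1+\epsilon)\Lambda$. Moreover,*
$$\big\lceil\log_{2k}((1-\epsilon)\Lambda)\big\rceil-o(1)\ \le\ T(A)\ \le\ \big\lceil\log_{2k}((1+\epsilon)\Lambda)\big\rceil+o(1).$$

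In particular,
$$T(A)=\lceil\log_{2k}\Lambda\rceil+o(1)$$
whenever $\log_{2k}\Lambda$ stays bounded away from the integers.

The two factors in $2k$ have different sources. Each step of random correction halves the number of digits in the error, leaving $\Lambda/2^t$ digits in base $r$. Each step also multiplies the number of histories by $k$, and choosing a final action for one history can fix one digit. Success becomes possible when $k^t$ reaches $\Lambda/2^t$.

For unbalanced targets we do not find the exact threshold, but we locate the delay to within one step.

**Theorem 3.** *Let $t_0=\lceil\log_{2k}(0.9\log_2m)\rceil$. For every sequence of targets with $m\to\infty$,*
$$t_0-o(1)\le T(A)\le t_0+1+o(1).$$

### 3.3 The Value of Recurrence

Let $T_s(A)$ be the optimal expected delay when the hidden state takes at most $s$ values. The case $s=1$ is a GDN without recurrence, whose agents still observe their last actions.

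**Theorem 4.** *For every target with $m\ge2$ and every $s\ge1$,*
$$T_s(A)=\max\left\{\log_{2k}\log_2m,\ \log_2\frac{\log_2m}{s}\right\}+O(1).$$

Repeated square roots are therefore optimal without recurrence, and recurrence divides the delay by $\log_2(2k)+o(1)$. Each bit of memory saves one step, up to a bounded total error, until the optimum is reached. For two actions, this happens at $s=\Theta(\sqrt{\log m})$.

### 3.4 Arbitrary Communication Graphs

On a general graph, the agents must also work out which graph and orbit they are in. Playing uniformly until all histories are distinct would supply unique IDs after about $2\log_kn$ steps. Half of this is enough, and is necessary in the worst case.

**Theorem 5.** *Consider a finite set of pairwise non-isomorphic $n$-node attributed graphs, each with a target. A single recurrent GDN with three layers satisfies, on each of these graphs,*
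$$\Pr(\tau>t)\le \frac{(k+1)n}{k^t}+\frac{n^2}{k^{2t}},\qquad \mathbb E\tau\le\log_kn+O(1).$$
*For every $n\ge2$, there are an $n$-node attributed graph and a target on which every recurrent GDN has $\mathbb E\tau\ge\log_kn-O(1)$.*

## 4 Conclusion

Stochastic recurrent GDNs can reach every orbit target without augmentation. What RNI and unique IDs save is time: $\log_{2k}\log m+O(1)$ steps for fully connected identical agents, and $\log_kn+O(1)$ steps on the worst graph. These results concern expressivity and large teams, and we do not claim that training finds the optimal policies. The exact threshold for unbalanced targets and the optimal delay on a given graph remain open.

## A Full Background

### A.1 Related Work

Breaking symmetry through the history of play goes back at least to Crawford and Haller [5]. Rajpal and Dhar [13] use the square-root rule as the first stage of a protocol for agents with memory. Zhang et al. [15] consider prescribed population vectors over general symmetric channels. They study error exponents for a fixed team as time grows, whereas we study the first time of success as the team grows. Patil et al. [12] communicate noise before acting, as RNI does. Universality proofs for RNI typically make all random labels distinct [1, 9], which Theorem 5 avoids.

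The rate of $(\log_2r)/(r-1)$ bits per number in Lemma 4 is the critical rate for random multiway number partitioning. It was identified by Bauke et al. [2], and the two-way transition was proved by Borgs et al. [4]. We prove the covering statement that we need by a second moment argument and the standard device of adding random translates. The shedding rule in Appendix B.4 adapts the rules of [7, 8].

### A.2 Point Probabilities

A sum of independent Bernoulli variables with variance $V>0$ takes each value with probability at most $C/\sqrt V$. This standard fact follows from Fourier inversion, since the characteristic function has modulus at most $\exp(-2V\sin^2(\theta/2))$.

## B Proofs

We first record three observations about the model.

**Histories and censuses.** An agent's *history* is the word of its past actions. The *census* lists how many agents have each history, and it determines all earlier censuses. On the complete graph with equal attributes, induction on time shows that an agent's next action distribution is a function of its history and the census. Conversely, a GDN can implement any such function by storing the history and using one readout.

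**Private seeds.** In constructions we may give agents i.i.d. private seeds that affect their actions but are never communicated. This is Kuhn's argument [10]. Given all actions so far, the likelihood factorizes over agents. The seeds therefore remain independent, and each has a conditional law determined by its owner's history and the census. Averaging the action distribution over this law gives a policy without seeds that has the same law of play.

**Neural networks.** Over a finite horizon, our constructions meet only finitely many inputs. They can therefore be implemented by sums of one-hot messages and networks that interpolate finitely many values. With softmax outputs, the law of play can be approximated arbitrarily well.

### B.1 Theorem 1

We use labels in $[\rho]$, where $2\le\rho\le k$. Let $E$ be the set of ordered pairs of distinct labels, viewed as the edges of a multigraph on $[\rho]$. For a flow $f\in\mathbb Z^E$ and an integer vector $v$ with sum zero, define
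$$\partial f=\sum_{(a,b)\in E}f_{ab}(\mathbf 1_b-\mathbf 1_a),\qquad w(f)=\prod_{e\in E}\frac1{1+|f_e|},\qquad W(v)=\max_{\partial f=v}w(f).$$

**Lemma 1.** *Suppose that agents receive independent random labels, and that each has a fixed home label which it receives with probability at least $1/k$. Let $x$ count the home labels and $X$ the received labels. Then, for every integer vector $y$ with sum $n$,*
$$\Pr(X=y)\le C\,W(y-x)^{1/2}.$$

*Proof.* Generate each label in two stages. The agent draws a candidate other than its home label, and then moves to it with probability at most $1-1/k$. Condition on the candidates. The numbers $F_e$ of agents moving along the edges are now independent, and $X-x=\partial F$.

Each $F_e$ is a sum of independent Bernoulli variables. If its mean is $\mu$, its variance lies in $[\mu/k,\mu]$. Let $z\ge1$. If $\mu\ge z/2$, Appendix A.2 gives $\Pr(F_e=z)\le Cz^{-1/2}$. Otherwise Chebyshev's inequality gives $\Pr(F_e=z)\le2/z$. Hence
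$$\Pr(F_e=z)\le C(1+z)^{-1/2}\qquad(z\ge0).$$

Put $v=y-x$. For each $f\ge0$ with $\partial f=v$, choose a spanning tree of maximum total flow. Fix a tree $\Gamma$, and let $g$ be the unique integer flow supported on $\Gamma$ with $\partial g=v$.

Suppose that $\Gamma$ is the tree chosen for $f$. Deleting $e\in\Gamma$ defines a cut, and every edge across that cut carries at most $f_e$. The net flow across it has absolute value $|g_e|$, so $|g_e|\le\rho^2f_e$. Therefore
$$\prod_{e\in\Gamma}\Pr(F_e=f_e)\le Cw(g)^{1/2}\le CW(v)^{1/2}.$$
The values of $f$ outside $\Gamma$ determine those on $\Gamma$. By independence, the flows with chosen tree $\Gamma$ thus have total probability at most $CW(v)^{1/2}$. Sum over the boundedly many trees and average over the candidates. ∎

For $y\in\mathbb Z^\rho$, let $H(y)=(1+n)\prod_a(1+|y_a|)^{-1}$.

**Lemma 2.** *For $R\ge2$ and $0\le\theta\le1/2$,*
$$\sum_{\|f\|_\infty\le R}w(f)H(y-\partial f)^\theta\le B\,H(y)^\theta,\qquad\text{where } B=(C\log R)^{|E|}.$$

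*Proof.* For integers $z,u$ and $0\le\alpha\le1$, the triangle inequality gives
$$\left(\frac{1+|z|}{1+|z+u|}\right)^\alpha\le1+\frac{1+|u|}{1+|z+u|}.$$
Dividing by $1+|u|$ and summing gives
$$\sum_{|u|\le R}\frac{(1+|z+u|)^{-\alpha}}{1+|u|}\le C\log R\,(1+|z|)^{-\alpha}.$$
Flow on one edge changes two coordinates. By Cauchy–Schwarz and the case $\alpha=2\theta$,
$$\sum_{|u|\le R}\frac{H(y-u(\mathbf 1_b-\mathbf 1_a))^\theta}{1+|u|}\le C\log R\;H(y)^\theta.$$
Apply this to each edge in turn. ∎

*Proof of Theorem 1.* Give the words in $[k]^j$ independent uniform labels in $[\rho]$, independently of the play. Label each agent by its history after $j$ steps, and let $X_j$ count these labels. For integer vectors $y$ with sum $n$, put
$$p_j(y)=\Pr(X_j=y),\qquad q_j(y)=\mathbb E\,W(y-X_j).$$

Condition on the first $j$ steps. For each word $\omega\in[k]^j$, let $a(\omega)$ be a most likely next action for agents with history $\omega$, chosen arbitrarily if there are none. Take the label of the longer word $\omega a(\omega)$ as their home label. These longer words are distinct, so the home labels form a uniform labeling of $[k]^j$, whatever the play was. Lemma 1, applied conditionally on the labeling, and Jensen's inequality give
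$$p_{j+1}(y)\le C_1\,q_j(y)^{1/2}.\tag{1}$$
Any flow with an entry larger than $R$ in absolute value has weight less than $1/R$. Hence
$$q_j(y)\le \frac1R+\sum_{\|f\|_\infty\le R}w(f)\,p_j(y-\partial f).\tag{2}$$

Given the labeling, $X_1$ is multinomial. Its probability of equaling $y\ge0$ is largest when its parameters are $y_a/n$. Stirling's formula then gives $p_1(y)\le C_1H(y)^{1/2}$, after enlarging $C_1\ge1$ if needed. This bound is trivial if $y$ has a negative entry.

Let $L=2C_1^2B$. We claim that for all $j\ge1$ and all $y$, with $\theta=2^{-j}$,
$$p_j(y)\le L\big(H(y)^\theta+R^{-\theta}\big),\qquad q_j(y)\le2LB\big(H(y)^\theta+R^{-\theta}\big).\tag{3}$$
The first bound holds for $j=1$. It implies the second by (2) and Lemma 2, used with exponents $\theta$ and $0$. The second implies the first for $j+1$ by (1), since $C_1\sqrt{2LB}=L$.

Now map actions to labels by some $\phi:[k]\to[\rho]$, and let $y$ be the label counts of the target. We use two choices:

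- $\rho=r$, where $\phi$ fixes $1,\dots,r$ and sends all other actions to $1$. Then $y=(n_1,\dots,n_r)$.
- $\rho=2$, where $\phi$ sends action $2$ to $2$ and all others to $1$. Then $y=(n-m,m)$.

In both cases put $U=y_2\cdots y_\rho\le m^k$ and $R=2U$. Since $y_1$ is the largest entry, $H(y)\le\rho/U$.

We may assume that the agents repeat their actions after a hit, since this does not change $\tau$. Then $\tau\le t$ implies that the label counts under $\phi$ at step $t+1$ equal $y$. Given the first $t$ steps, apply Lemma 1 with home labels $\phi(a(\omega))$. This is one of the $\rho^{k^t}$ labelings of $[k]^t$, so its value of $W$ is at most $\rho^{k^t}$ times the average over all labelings. By Jensen's inequality and (3),
$$\Pr(\tau\le t)^2\le C\rho^{k^t}q_t(y)\le(C\log2m)^C\rho^{k^t}U^{-1/2^t}.$$
The two choices of $\phi$ give the two stated bounds. ∎

### B.2 Theorem 2

**Lower bound.** Let $t$ be the largest integer with $(2k)^t\le(1-\epsilon)\Lambda$. Then $\log m=O((2k)^t)$ and $\Lambda/2^t-k^t\ge\epsilon k^t$. Theorem 1 gives
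$$\Pr(\tau\le t)\le e^{O(t)}2^{-\epsilon k^t/2}=o(1/t).$$
Hence $\mathbb E\tau\ge t+1-o(1)$. This proves both negative statements.

**Upper bound.** For the rest of this subsection, $t$ satisfies $(2k)^t=\Theta(\log m)$ and $m$ is large. Put
$$K=k^t,\qquad d=m^{1/2^t},\qquad D=36K^2d,\qquad S=\lceil\sqrt K\rceil.$$
Then $\log d=\Theta(K)$ and $D=m^{o(1)}$.

Call a word in $[k]^t$ *reserved* if at most one of its letters differs from $1$. There are at most $kt$ reserved words. Suppose we are given positive *weights* $w_1,\dots,w_N$ with
$$N\le K-kt,\qquad \sum_iw_i\le d^2.\tag{4}$$
Assign distinct unreserved words to them. Using its private seed, each agent joins *coin* $i$ with probability $w_i/n$, and then plays that coin's word. The *size* of a coin is its number of agents. Agents in no coin are *free*. Free agents will play only reserved words, so the census after $t$ steps reveals every coin's size.

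**Lemma 3.** *Given integers $0\le g_a\le n_a$ for $2\le a\le r$, the free agents can play reserved words over $[r]$ so that the following holds with probability $1-O(1/K)$. For each $a\ge2$, the number $B_a$ of free agents whose word contains $a$ satisfies $0\le g_a-B_a\le D$.*

*Proof.* Let $\delta_{j,a}$ be $g_a$ minus the number of free agents who have played $a$ by step $j$. The census reveals how many agents have, by step $j$, played $a$ as their first letter other than $1$. This count also includes some number $Q_{j,a}$ of coin agents, which is binomial with variance at most $d^2$. The agents can therefore compute the estimate
$$\hat\delta_{j,a}=\delta_{j,a}-(Q_{j,a}-\mathbb EQ_{j,a}).$$
By the inequalities of Chebyshev and Markov, with probability $1-O(1/K)$ all estimation errors are at most $Kd$ and there are at most $Kd^2$ coin agents. These events depend only on the seeds. Fix seeds for which they hold.

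Put
$$D_j=36K^2m^{1/2^j},\qquad \lambda_j=K\sqrt{D_{j-1}}=D_j/6,\qquad \mu_{j,a}=(\hat\delta_{j-1,a}-3\lambda_j)_+.$$
Let $Z_j$ be the number of agents with history $1^{j-1}$. At step $j$, each free agent with this history plays $a\in\{2,\dots,r\}$ with probability $\mu_{j,a}/Z_j$, and otherwise plays $1$. If these probabilities sum to more than one, it plays $1$. All other free agents play $1$.

We show inductively that $0\le\delta_{j,a}\le D_j$ for all $a$, except with probability $O(K^{-2})$ per step. This holds for $j=0$. Assume it for $j-1$, and fix $a$. Note that $Kd\le\lambda_j$.

If $\mu_{j,a}=0$, then $\delta_{j,a}=\delta_{j-1,a}\le4\lambda_j\le D_j$. Otherwise,
$$\delta_{j-1,a}-4\lambda_j\le\mu_{j,a}\le\delta_{j-1,a}-2\lambda_j.\tag{5}$$
The prescribed probabilities are valid, because
$$Z_j\ge n_1+\sum_{b\ge2}\delta_{j-1,b}-Kd^2\ge \frac m2+\sum_{b\ge2}\mu_{j,b}.$$

Let $Y$ be the number of free agents playing $a$ at step $j$. Its conditional mean is at most $\mu_{j,a}$, and falls short only because $Z_j$ includes coin agents. Since $\mu_{j,a}\le\min\{m,D_{j-1}\}\le\sqrt{mD_{j-1}}$, the shortfall is at most
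$$\frac{2\mu_{j,a}Kd^2}{m}\le\frac{2d^2}{\sqrt m}\lambda_j\le\lambda_j.$$
The conditional variance of $Y$ is at most $D_{j-1}$. With probability at least $1-K^{-2}$, we therefore have $\mu_{j,a}-2\lambda_j\le Y\le\mu_{j,a}+\lambda_j$. Then (5) gives $0\le\delta_{j,a}\le6\lambda_j=D_j$. A union bound finishes the proof, since $D_t=D$. ∎

We now choose the weights. A list of numbers *pays* a vector $(v_2,\dots,v_r)$ if it has disjoint sublists with sums $v_2,\dots,v_r$.

**Lemma 4.** *For every $\eta>0$ there are an integer $h\ge2$, a vector $c\in\mathbb Z_{\ge0}^{r-1}$, and a list of at most $(1+\eta)(r-1)\log_rh$ positive integers that pays every vector in $c+\{-h,\dots,h\}^{r-1}$.*

*Proof.* Let $\ell$ be a large multiple of $r$. By Bertrand's postulate, choose a prime $p$ between $\frac12r^{\ell/(r-1)}$ and $r^{\ell/(r-1)}$. Draw $u_1,\dots,u_\ell$ independently and uniformly from $[p]$. For a labeling $\sigma:[\ell]\to[r]$, let $\Phi(\sigma)\in\mathbb F_p^{r-1}$ list the sums of the numbers labeled $2,\dots,r$.

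Let $\sigma,\sigma'$ be independent and uniform among the labelings that use each label $\ell/r$ times. Suppose that the graph on $[r]$ with edges $\{\sigma(i),\sigma'(i)\}$ has $b$ components. The vectors $\mathbf 1_{\sigma(i)}-\mathbf 1_{\sigma'(i)}$ then span a space of dimension $r-b$ over $\mathbb F_p$. Their coordinates sum to zero, so omitting the first coordinate preserves this dimension. Thus $\Phi(\sigma)=\Phi(\sigma')$ with probability $p^{b-r}$ over the $u_i$.

Fix a partition of $[r]$ into blocks of sizes $r_1,\dots,r_b$. The probability that $\sigma(i)$ and $\sigma'(i)$ lie in the same block for every $i$ is
$$\binom{\ell}{\ell r_1/r,\dots,\ell r_b/r}^{-1}\le\ell^{O(1)}\prod_j\left(\frac{r_j}r\right)^{\ell r_j/r}\le\ell^{O(1)}r^{-\ell(b-1)/(r-1)}\le\ell^{O(1)}p^{1-b}.$$
The middle inequality uses the convexity bound $x\log x\le\frac{x-1}{r-1}\,r\log r$ on $[1,r]$. Summing over partitions gives
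$$\Pr(\Phi(\sigma)=\Phi(\sigma'))\le\ell^{O(1)}p^{1-r}.$$
By Cauchy–Schwarz, some choice of the $u_i$ therefore pays, modulo $p$, a set $V\subseteq\mathbb F_p^{r-1}$ of density at least $\ell^{-O(1)}$.

Appending $r-1$ numbers $v=(v_2,\dots,v_r)\in[p]^{r-1}$ lets us pay $V\cup(V+v)$. For uniform $v$, the expected density of the complement is the square of its previous density. After $O(\log\ell)$ suitable choices of $v$, this density is below $p^{1-r}$, so every residue vector is paid. The list now has $\ell'=\ell+O(\log\ell)$ entries, and all its sums lie in $[0,\ell'p]$.

Finally, append $r-1$ copies of $p,2p,4p,\dots,2^{\lceil\log_2(\ell'+1)\rceil}p$. These can add any of $0,p,\dots,\ell'p$ to each coordinate separately. The list now pays every integer vector in $[\ell'p,(\ell'+1)p)^{r-1}$. Take $h=(p-1)/2$ and let $c$ be the center of this box. The list has length $\ell+O(\log\ell)$, while $(r-1)\log_rh=\ell-O(1)$. Taking $\ell$ large proves the lemma. ∎

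Coin sizes are random, so we need two consequences of Chebyshev's inequality. Each holds with probability $1-O(1/S)$.

- **(a)** Among $8S$ coins of weight $1$, at least $2S$ have size $1$. Indeed, each has size $1$ with probability at least $1/e$, and these events have pairwise covariances $O(1/n)$.
- **(b)** Suppose some weights form a bounded number of geometric progressions, each starting at $S$ or above and having a fixed ratio greater than $1$. For fixed $\gamma>0$, all their coins have sizes within a factor $1\pm\gamma$ of their weights. Indeed, the failure probability is at most $\sum_i1/(\gamma^2w_i)$.

**Lemma 5.** *For every $\eta>0$ there are at most $(1+\eta)(r-1)\log_rD+O(S)$ weights with total $O(D)$, and a vector $b\in\mathbb Z_{\ge0}^{r-1}$ with entries $O(D)$, with the following property. With probability $1-O(1/S)$, the coin sizes pay every integer vector in $b+[-D,D]^{r-1}$.*

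*Proof.* Take $h$, $c$ and the list $(u_l)$ from Lemma 4. Let $x_i=Sh^i$, and let $I$ be least with $x_I\ge D$. At each level $0\le i<I$, use coins of weights $u_lx_i$. Add $8(r-1)S$ coins of weight $1$, and put $b_a=S+c_a\sum_{i<I}x_i$. The stated bounds on the number of coins, their total weight and $b$ follow.

By (a), we may assume that $2(r-1)S$ of the added coins have size $1$. By (b) with $\gamma=1/(2\sum_lu_l)$, we may assume that every set of coins at level $i$ has total size within $x_i/2$ of its total weight.

To pay $b+e$, go down from level $I-1$. Before level $i$, write the remaining demand in coordinate $a$ as $S+c_a\sum_{l\le i}x_l+e_a$. We maintain $\|e\|_\infty\le hx_i$, which holds initially. Round $e/x_i$ to a nearest integer vector $z$, and use disjoint sets of level-$i$ coins with total weights $x_i(c+z)$. Rounding and the deviation of the sizes each contribute at most $x_i/2$. The new $e$ therefore has norm at most $x_i$, as required.

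After level $0$, each remaining demand is an integer in $[0,2S]$. Pay these with coins of size $1$. ∎

To finish, let $t=\lceil\log_{2k}((1+\epsilon)\Lambda)\rceil$ and use Lemma 5 with $\eta=\epsilon/2$. Since the targets are balanced, the number of coins is at most
$$(1+\eta+o(1))\frac{\Lambda}{2^t}+o(K)\le K-kt.$$
Their total weight is $O(K^2d)\le d^2$, so (4) holds. Balance also gives $n_a\ge b_a$. Apply Lemma 3 with $g_a=n_a-b_a$.

With probability $1-O(1/S)$, the coins pay $(n_a-B_a)_{a\ge2}$. At step $t+1$, the agents select such a payment from the census by a fixed rule. Action $a\ge2$ is played by the coins assigned to it and by the agents whose reserved word contains $a$. Everyone else plays $1$. This hits the target.

If no payment exists, all agents play $1$, clear their histories and start again. The attempts are independent, so
$$\mathbb E\tau\le\frac{t+1}{1-O(1/S)}-1=t+o(1).$$
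After the seeds are averaged out, the GDN stores only the history of the current attempt. It therefore uses $O(k^t)$ hidden states. ∎

### B.3 Theorem 3

The lower bound follows as in Appendix B.2, using the second bound of Theorem 1 and $\epsilon=0.1$.

For the upper bound take $t=t_0+1$, so that $K\ge1.8k\log_2d$. Let $w_i=S(3/2)^i$, and let $I$ be least with $w_I\ge D$. Consider $8S$ coins of weight $1$ together with coins of weights $w_0,\dots,w_{I-1}$. On the events (a) and (b) with $\gamma=1/3$, take $2S$ coins of size $1$. These and the coins of weights $w_0,\dots,w_{i-1}$ have total size at least
$$2S+\frac23\sum_{l<i}w_l=2S+\frac43(w_i-S)\ge\frac43w_i\qquad(0\le i\le I).$$
So each coin in the progression is no larger than the total before it, and the final total is at least $D$. By induction, the subset sums include every integer in $[0,D]$.

Use $r-1$ copies of this family. They have total weight $O(D)$, and their number is at most
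$$1.71k\log_2d+o(K)\le K-kt.$$
Apply Lemma 3 with $g_a=n_a$, and pay each deficit from its own copy. Finishing and restarting as before gives $\mathbb E\tau\le t+o(1)$, with $O(k^t)$ hidden states. ∎

### B.4 Theorem 4

**Lower bound.** The first term follows from Theorem 3. For the second, partition the agents after step $j$ into at most $sk$ *cells* by hidden state and last action. Let $\Delta_j$ be the least distance from $m$ to the size of a union of cells. Then $\Delta_0=m$, and a hit at step $j$ implies $\Delta_j=0$.

Agents in one cell receive the same next state and action distribution. Every union of new cells is therefore specified by a set of pairs (old cell, action). There are at most $2^{sk^2}$ such sets.

For each set, apply Lemma 1 with two labels indicating membership, and with home labels given by most likely actions. With two labels, $W(v)=1/(1+|v_2|)$, and the home count is the size of a union of old cells. So for $1\le x\le\Delta_j/2$,
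$$\Pr(\Delta_{j+1}\le x\mid\text{first }j\text{ steps})\le C\,2^{sk^2}x\,\Delta_j^{-1/2}.\tag{6}$$

Put $\beta_j=2^{-j}\ln m$ and $x_j=\exp(\beta_j-\sqrt{\beta_j}-4sk^2)$. Let $J$ be largest with $\beta_J\ge C's$, for a large constant $C'$. If there is no such $J\ge1$, the bound is trivial. For $j<J$ we have $1\le x_{j+1}\le x_j/2$ and
$$2^{sk^2}x_{j+1}/\sqrt{x_j}\le\exp\big(-\sqrt{\beta_{j+1}}/4\big).$$
By (6), the probability that $\Delta_j<x_j$ for some $j\le i$ is $O(e^{-\sqrt{\beta_i}/4})$ for each $i\le J$. These probabilities have bounded sum over $i\le J$. Hence
$$\mathbb E\tau\ge\sum_{i=1}^J\Pr(\tau\ge i)\ge J-O(1)=\log_2\frac{\log_2m}s-O(1).$$

**Upper bound.** We first describe *shedding* toward a count vector $y$ with $y_a\le m$ for $a\ge2$. It needs no hidden state. Let $x$ count the last actions, treating all agents as having played $1$ initially, and let $e=\sum_a(x_a-y_a)_+$. An agent on action $a$ switches with probability $(x_a-y_a)_+/x_a$. If it switches, it chooses action $b$ with probability $(y_b-x_b)_+/e$.

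Each new count has mean $y_a$ and variance at most $e$, so the new error $e'$ satisfies $\mathbb E[e'\mid x]\le k\sqrt e$. By Jensen's inequality, the expected error after $j$ steps is at most $k^2(km)^{1/2^j}$.

Fix $M\ge4k^2$. After $j_0=\lceil\log_2(\log(km)/\log M)\rceil_+$ steps, the expected error is at most $k^2M$. While the error exceeds $M$, its expectation at least halves at each step. The probability that it stays above $M$ through step $j_0+i$ is thus at most $k^22^{-i}$. The error therefore reaches $M$ or less in at most $j_0+O(1)$ expected steps.

Take first $M=4k^2$ and let $y$ be the target. A binomial variable with integer mean $z$ equals $z$ with probability at least $\exp(-z)$. So from error at most $M$, the next step is a hit with probability at least $\exp(-M)M^{-M}$. The preceding estimates also bound by a constant the expected time to return to error at most $M$. Hence $T_1(A)\le\log_2\log_2(2m)+O(1)$. This settles the theorem for bounded $s$.

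Combine Appendix B.3 for large $m$ with shedding for bounded $m$. For some constant $C_0$ and every integer $u\ge0$, any target whose second multiplicity is at most $2^{(2k)^u}$ can then be hit with $C_0k^u$ states and expected delay at most $u+C_0$.

For large $s$, let $u$ be largest with $C_0k^u+2\le s$, and put $2M=2^{(2k)^u}$. If $m\le2M$, the preceding statement with the least adequate exponent gives delay $\log_{2k}\log_2m+O(1)$.

Otherwise, shed toward $y_a=(n_a-M)_+$ for $2\le a\le r$, with the remaining agents on action $1$, until the error is at most $M$. No agent is ever sent to an action with $y_a=0$. So at this point $0\le n_a-x_a\le2M$ for $2\le a\le r$.

The agents on actions $a\ge2$ now enter a frozen state and repeat their actions. The others compute the residual target $(n_1,n_2-x_2,\dots,n_r-x_r)$ from the readout, and hit it using $C_0k^u$ states. One further state marks the shedding phase. The expected delay is at most
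$$\log_2\frac{\log_2m}{(2k)^u}+u+O(1)=\log_2\frac{\log_2m}{s}+O(1).\qquad∎$$

### B.5 Theorem 5

**Upper bound.** The agents play uniformly until the test below succeeds. Under uniform play, their histories after $t$ steps are independent uniform *colors* from a set of size $q=k^t$.

The first layer gives each node a *name*, consisting of its attribute, its color and the multiset of its neighbors' colors. The second layer collects the multiset of its neighbors' names. The third reads out all these data.

From the readout, the agents test whether each name class is a clique or an independent set, and whether any two classes are joined completely or not at all. If so, the readout determines the named graph up to isomorphism, and each class lies in one orbit. The agents then look for an assignment of actions to names that hits the target. If one exists, they select one by a fixed rule and play it.

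Call nodes $u,v$ *twins* if their attributes agree and $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. Swapping twins is an automorphism, so the first test succeeds if only twins share names.

Suppose that $u,v$ have equal attributes but are not twins. Some third node $w$ is adjacent to exactly one of them. Equal names require $u$ and $v$ to have the same color. Given all other colors, at most one color of $w$ then makes their neighbor multisets equal. So the names agree with probability at most $q^{-2}$, and the first test fails with probability at most $n^2/q^2$.

For the second test, it suffices to assign actions to the color classes within each orbit. Consider an orbit of size $\nu$ containing $P$ pairs of nodes of equal color. We claim that an assignment exists if $P\le\nu/(2k+2)$.

At most $2P$ nodes lie in classes of size greater than one, so there are at least $2kP$ singletons. Place the larger classes first. During this process the total remaining demand is at least $2kP$, so some action has room for $2P$ nodes, and hence for the next class. The singletons fill the remaining places. This proves the claim.

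Since $\mathbb EP\le\nu^2/(2q)$, Markov's inequality bounds the failure probability for this orbit by $(k+1)\nu/q$. Summing over orbits gives the stated tail bound. Summing the minimum of this bound and $1$ over $t$ gives $\mathbb E\tau\le\log_kn+O(1)$.

**Lower bound.** Take the complete graph, form $\lfloor n/2\rfloor$ pairs, and give each pair its own attribute. Any leftover agent gets another attribute. The target for each pair is $\{1,2\}$.

While the two agents in a pair have equal histories, they have equal action distributions. Given the past, they therefore choose the same action with probability at least $1/k$, independently of the other pairs. After $j$ steps, the number of pairs with equal histories stochastically dominates a binomial variable with parameters $\lfloor n/2\rfloor$ and $k^{-j}$. A hit by step $j$ requires this number to be zero, so
$$\Pr(\tau<j)\le\exp\big(-\lfloor n/2\rfloor k^{-j}\big).$$
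These probabilities have bounded sum over $1\le j\le\log_kn$. Hence $\mathbb E\tau\ge\log_kn-O(1)$. ∎
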